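# A Short Proof of the RIP Guarantee for Covariance-Assisted Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Li, Rencker, Wang and Gu gave a restricted isometry property (RIP) guarantee for exact support recovery by Covariance-Assisted Matching Pursuit (CAMP). This letter gives a short, self-contained proof that rests on the normal equations, one sum-of-squares identity and the Cauchy–Schwarz inequality. We show that $K$ iterations of CAMP find the support of a signal with $K$ nonzero entries if $\delta_{K+1}<1/\sqrt{K+1}$ and the smallest of these entries in magnitude exceeds an explicit threshold, which depends on the noise and on the error in the prior mean. The original guarantee follows, with a factor $\sqrt2$ to spare, whenever the denominator of its threshold is positive. Its printed hypotheses omit this condition, and a counterexample shows that it cannot be dropped. The Gaussian-noise version follows as well.

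**Index Terms**—Covariance-Assisted Matching Pursuit (CAMP), orthogonal matching pursuit (OMP), restricted isometry property (RIP), support recovery.

## I. INTRODUCTION

In support recovery one observes

$$\mathbf y=\mathbf A\mathbf x^*+\mathbf e, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is known and $\mathbf e$ is noise. The task is to find the support $\Omega$ of $\mathbf x^*$, whose size $K$ satisfies $1\le K<N$. Adler's CAMP algorithm [1] does this greedily, like OMP, but uses a prior mean $\boldsymbol\mu$ and a prior covariance $\boldsymbol\Lambda$ when fitting the coefficients.

Suppose that $\|\mathbf e\|\le\epsilon_1$ and $\|\mathbf x^*_\Omega-\boldsymbol\mu_\Omega\|\le E$, and write $\delta=\delta_{K+1}$ for the restricted isometry constant of order $K+1$. The main theorem of Wang *et al.* [2, Theorem 1] states that, for $\mathbf A$ with unit columns, CAMP finds $\Omega$ in $K$ iterations if

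$$\delta_K<\frac1{2+\sqrt{K-1}} \tag{2}$$

and

$$\min_{i\in\Omega}|x_i^*|\ \ge\ \tau_0:=\frac{2\delta(1-\delta)E+\big(1-\delta+(1+\delta)^{3/2}\big)\epsilon_1}{1-(2+\sqrt K)\delta}. \tag{3}$$

The last step of their proof uses the positivity of this denominator, that is,

$$\delta<\frac1{2+\sqrt K}. \tag{4}$$

Condition (4) implies (2), but the converse fails. When the denominator is negative, the printed statement is false (Remark 1). We therefore read the theorem with (4), and prove it in all such cases.

The only earlier proof we know is that of [2]. It splits the CAMP estimate into a matrix-weighted average, studies the spectra of the weights, and bounds the least-squares error. It then estimates correct and incorrect correlations separately, using three RIP lemmas and a bound imported from the analysis of OMP. The proof below needs none of these steps. It follows a single vector, the difference between the residual correlations and the estimation error, and applies the RIP once. It also enlarges the range (4) to $\delta<1/\sqrt{K+1}$.

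## II. PRELIMINARY

### A. Notations

The columns of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_N$. They need not be normalized. For an index set $S$, the symbols $\mathbf A_S$, $\mathbf v_S$ and $\boldsymbol\Lambda_S$ denote the corresponding column submatrix, subvector and principal submatrix. We write $\|\cdot\|$ for the Euclidean norm and for the induced operator norm.

### B. OMP and RIP-based Analysis

The constant $\delta_s$ is the least nonnegative number such that

$$(1-\delta_s)\|\mathbf v\|^2\le\|\mathbf A\mathbf v\|^2\le(1+\delta_s)\|\mathbf v\|^2$$

whenever $\mathbf v$ has at most $s$ nonzero entries. Thus, if $|U|=K+1$, the symmetric matrix $\mathbf A_U^T\mathbf A_U$ has its spectrum in $[1-\delta,1+\delta]$, and so

$$\|\mathbf A_U^T\mathbf A_U-\mathbf I\|\le\delta,\qquad \|\mathbf A_U^T\|\le\sqrt{1+\delta}. \tag{5}$$

Davenport and Wakin [3] proved noiseless recovery by OMP for $\delta<1/(3\sqrt K)$. Mo [4] reached the sharp condition $\delta<1/\sqrt{K+1}$. Wen *et al.* [5] extended it to bounded noise, assuming $\min_{i\in\Omega}|x_i^*|>2\epsilon_1/(1-\sqrt{K+1}\,\delta)$. These arguments use the orthogonality of the residual to the selected columns, which CAMP does not have.

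We use none of these theorems, but we borrow two ideas. The first is to regard the residual correlations as a perturbed copy of the estimation error, as in [3] and [6]. The second is to control correct and incorrect indices by one joint Euclidean norm, as in Foucart's analysis of hard thresholding pursuit [7].

### C. Covariance-Assisted Matching Pursuit (CAMP)

The parameters are $\sigma^2>0$, $\boldsymbol\mu\in\mathbb R^N$ and a covariance matrix $\boldsymbol\Lambda$. Every submatrix $\boldsymbol\Lambda_S$ that the algorithm inverts is assumed invertible, and is hence positive definite. As in [2], an index cannot be selected twice.

**Algorithm 1 (CAMP, $K$ iterations).** Start from $\Omega^0=\emptyset$, $\hat{\mathbf x}^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$. For $t=1,\dots,K$:

1. Choose $j\notin\Omega^{t-1}$ maximizing $|\mathbf a_j^T\mathbf r^{t-1}|$, with ties broken arbitrarily. Put $S=\Omega^t=\Omega^{t-1}\cup\{j\}$.
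2. Compute
$$\mathbf x^t=(\mathbf A_S^T\mathbf A_S+\sigma^2\boldsymbol\Lambda_S^{-1})^{-1}(\mathbf A_S^T\mathbf y+\sigma^2\boldsymbol\Lambda_S^{-1}\boldsymbol\mu_S). \tag{6}$$
3. Let $\hat{\mathbf x}^t\in\mathbb R^N$ equal $\mathbf x^t$ on $S$ and zero elsewhere. Put $\mathbf r^t=\mathbf y-\mathbf A\hat{\mathbf x}^t$.

The output is $\Omega^K$.

## III. ANALYSIS OF CAMP

After $t$ iterations, define the error, the correlations and their difference by

$$\mathbf h=\mathbf x^*-\hat{\mathbf x}^t,\qquad \mathbf c=\mathbf A^T\mathbf r^t,\qquad \mathbf w=\mathbf c-\mathbf h. \tag{7}$$

The following inequality is all that we need from the update (6).

**Lemma 1.** *With $S=\Omega^t$,*

$$\|\mathbf h_S\|^2\le\|\mathbf x^*_S-\boldsymbol\mu_S\|^2+\|\mathbf w_S\|^2 .$$

*Proof:* There is nothing to prove for $t=0$. Otherwise put $\mathbf p=\mathbf x^t-\boldsymbol\mu_S$, so that $\mathbf x_S^*-\boldsymbol\mu_S=\mathbf h_S+\mathbf p$. Clearing the inverse in (6) gives the normal equations $\mathbf c_S=\sigma^2\boldsymbol\Lambda_S^{-1}\mathbf p$. Hence $\langle\mathbf p,\mathbf c_S\rangle\ge0$, and expanding the squares shows that

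$$\|\mathbf h_S+\mathbf p\|^2+\|\mathbf c_S-\mathbf h_S\|^2-\|\mathbf h_S\|^2=\|\mathbf h_S+\mathbf p-\mathbf c_S\|^2+2\langle\mathbf p,\mathbf c_S\rangle\ \ge\ 0.\qquad\blacksquare$$

The normal equations appear in [2, eq. (19)], where they are set aside because nothing is known about the size of $\boldsymbol\Lambda_S^{-1}$. Here only its positivity matters. Turning such a sign condition into a norm bound is a familiar device from the theory of monotone operators [8].

## IV. EXACT SUPPORT RECOVERY VIA CAMP

### A. $\ell_2$ Bounded Noise

**Theorem 1.** *In model (1), let $\|\mathbf e\|\le\epsilon_1$, $\|\mathbf x^*_\Omega-\boldsymbol\mu_\Omega\|\le E$ and $\delta=\delta_{K+1}<1/\sqrt{K+1}$. If*

$$\min_{i\in\Omega}|x_i^*|\ >\ \tau:=\frac{\sqrt2\,\big(\delta E+\sqrt{1+\delta}\,\epsilon_1\big)}{1-\sqrt{K+1}\,\delta}, \tag{8}$$

*then Algorithm 1 returns $\Omega$.*

*Proof:* The algorithm selects $K$ distinct indices, so it suffices to show that none lies outside $\Omega$. Suppose that the first wrong index $j$ is selected at iteration $t+1\le K$. Then $S=\Omega^t$ is a proper subset of $\Omega$. Take $\mathbf h,\mathbf c,\mathbf w$ from (7), and put $U=\Omega\cup\{j\}$.

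The error $\mathbf h$ is supported in $\Omega$, and $\mathbf r^t=\mathbf A\mathbf h+\mathbf e$. Therefore $\mathbf w_U=(\mathbf A_U^T\mathbf A_U-\mathbf I)\mathbf h_U+\mathbf A_U^T\mathbf e$, and (5) gives

$$\|\mathbf w_U\|\le\delta\|\mathbf h\|+\sqrt{1+\delta}\,\epsilon_1. \tag{9}$$

For each $i\in\Omega\setminus S$, the selection rule gives $|c_i|\le|c_j|$. Also $c_j=w_j$, because $h_j=0$. Hence

$$|x_i^*|=|h_i|=|c_i-w_i|\le|w_i|+|w_j|. \tag{10}$$

By Cauchy–Schwarz, $h_i^2\le(K+1)(w_i^2+w_j^2/K)$. Summing over these at most $K$ indices and adding Lemma 1 yields

$$\|\mathbf h\|^2\le E^2+(K+1)\|\mathbf w_U\|^2 .$$

Thus $\|\mathbf h\|\le E+\sqrt{K+1}\,\|\mathbf w_U\|$. Substituting this into (9) and rearranging gives $\sqrt2\,\|\mathbf w_U\|\le\tau$. Now (10), for any $i\in\Omega\setminus S$, gives $|x_i^*|\le\sqrt2\,\|\mathbf w_U\|\le\tau$, which contradicts (8). $\blacksquare$

The guarantee of Wang *et al.* follows by comparing the two thresholds.

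**Corollary 1** ([2, Theorem 1], with positive denominator). *Let $\|\mathbf e\|\le\epsilon_1$ and $\|\mathbf x^*_\Omega-\boldsymbol\mu_\Omega\|\le E$. If (3) and (4) hold, then Algorithm 1 returns $\Omega$.*

*Proof:* Since $\sqrt{K+1}\le1+\sqrt K$, condition (4) gives $\delta<1/\sqrt{K+1}$ and

$$(1-\delta)\big(1-\sqrt{K+1}\,\delta\big)\ge1-(2+\sqrt K)\delta>0 .$$

Moreover, $2(1-\delta)\sqrt{1+\delta}\le2\le1-\delta+(1+\delta)^{3/2}$. Therefore

$$\sqrt2\,\tau\le\frac{2\delta(1-\delta)E+2(1-\delta)\sqrt{1+\delta}\,\epsilon_1}{1-(2+\sqrt K)\delta}\le\tau_0\le\min_{i\in\Omega}|x_i^*| .$$

The minimum is positive, so (8) holds. $\blacksquare$

This completes the proof. The three remarks below explain how it relates to earlier work, and nothing above depends on them.

**Remark 1 (condition (4) cannot be omitted).** Fix any $K\ge1$, and let $M$ be the largest integer strictly below $K(2+\sqrt K)$. Then $M>K$ and $M>(K-1)(2+\sqrt{K-1})$. Let the $N=M+1$ columns of $\mathbf A$ be the unit vertices of a regular simplex in $\mathbb R^M$, with pairwise inner products $-1/M$.

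Any $s$ columns have Gram matrix $(1+1/M)\mathbf I-\mathbf 1\mathbf 1^T/M$, so $\delta_s=(s-1)/M$. Thus (2) holds, while $1/(2+\sqrt K)<\delta<1$. Consequently $\tau_0\le0$, and (3) holds for every signal and every noise level.

Now take any $\mathbf x^*$ with $K$ nonzero entries and any $j\notin\Omega$. Set $\boldsymbol\mu=\mathbf x^*$, $E=0$, $\mathbf e=\mathbf a_j-\mathbf A\mathbf x^*$ and $\epsilon_1=\|\mathbf e\|$. Then $\mathbf y=\mathbf a_j$, and CAMP selects $j$ first. So (2) and (3) alone do not guarantee recovery.

**Remark 2 (a step that is avoided).** In [2, eq. (28)], the weight matrices are treated as contractions because their eigenvalues lie in $[0,1]$. They are not symmetric in general, and their norms can exceed one. The weight of the prior mean is $\mathbf W=(\mathbf G+\mathbf P)^{-1}\mathbf P$, where $\mathbf G=\mathbf A_S^T\mathbf A_S$ and $\mathbf P=\sigma^2\boldsymbol\Lambda_S^{-1}$. For $0<\gamma<1$, take

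$$\mathbf G=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad \mathbf P=\begin{pmatrix}n&0\\0&1/n\end{pmatrix}.$$

As $n\to\infty$, the matrix $\mathbf W$ tends to $\begin{pmatrix}1&0\\-\gamma&0\end{pmatrix}$, whose norm is $\sqrt{1+\gamma^2}>1$. Lemma 1 makes any bound on $\|\mathbf W\|$ unnecessary.

**Remark 3 (the range of $\delta$).** For each $K$, Mo [4, Theorem III.2] constructs a noiseless example with $\delta=1/\sqrt{K+1}$ in which a wrong index ties for the first selection of OMP. The columns in that example are not normalized. CAMP has the same first selection rule, so it can fail there too, even when $E=\epsilon_1=0$. For general columns and arbitrary tie-breaking, the RIP condition in Theorem 1 is therefore sharp.

### B. Gaussian Noise

If the entries of $\mathbf e$ are independent $N(0,\sigma^2)$ variables, then the tail bound of [9], also used in [2], states that

$$P\Big(\|\mathbf e\|\le\sigma\sqrt{M+2\sqrt{M\log M}}\Big)\ge1-\frac1M .$$

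Applying Theorem 1 or Corollary 1 on this event gives the following result. It contains [2, Theorem 2], again read with a positive denominator.

**Theorem 2.** *Fix $\mathbf A$ and $\mathbf x^*$ with $\|\mathbf x^*_\Omega-\boldsymbol\mu_\Omega\|\le E$. Let $\mathbf e$ have independent $N(0,\sigma^2)$ entries, and put $\epsilon_1=\sigma\sqrt{M+2\sqrt{M\log M}}$. Suppose that $\delta<1/\sqrt{K+1}$ and (8) holds, as is the case under (3) and (4). Then Algorithm 1 returns $\Omega$ with probability at least $1-1/M$.*

## V. CONCLUSION

The RIP guarantee for CAMP comes down to controlling the vector $\mathbf w=\mathbf c-\mathbf h$. The normal equations bound the error on the selected indices in terms of $\mathbf w$ and $E$. A wrong selection would bound the remaining error in terms of $\mathbf w$ as well, and the RIP would then force some nonzero coefficient to be small. This proves the theorem of [2] wherever its denominator is positive. With the magnitude condition (8), it also gives recovery throughout the range $\delta_{K+1}<1/\sqrt{K+1}$ known for OMP.
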